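\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage{enumerate}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ball}{\operatorname{Ball}}

\begin{document}

\title{A Short Convergence Proof for Tangent Space Based Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Song, Ng and Jiang compute nonnegative low rank approximations by alternating
projections in which the fixed rank matrices are reached through a tangent space.
Their main theorem says that, near a nontangential point, the iterates converge
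linearly to an almost optimal approximation. This paper gives a short,
self-contained proof. One first order expansion of the nearest point map reduces
the theorem to a geometric series. The argument applies to any two $C^1$ manifolds
with a nontangential $C^1$ intersection, and it gives explicit constants. We also
show that the nontangential points of the matrix problem are exactly the entrywise
positive ones, and that near optimality can fail at a point with zero entries.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{ixel} intensities, word counts and gene expression levels cannot be
negative, and one would like a low rank model of such data to respect this. The usual
tool is nonnegative matrix factorization \cite{PT,LS}, which approximates the data
matrix $A\in\R^{m\times n}$ by a product of two thin nonnegative factors. Song and Ng
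\cite{SN} put the sign constraint on the approximation only:
\begin{equation}\label{problem}
\min_{\rank(X)=r,\ X\ge 0}\ \|A-X\|_F^2 .
\end{equation}
They treated \eqref{problem} by projecting in turn onto the matrices of rank $r$ and
onto the nonnegative matrices.

In \cite{SNJ}, Song, Ng and Jiang made each iteration cheaper by inserting a
projection onto a tangent space. Their main theorem states that this tangent space
based alternating projection (TAP) method, started near a nontangential point,
converges linearly, and that its limit is close to a solution of \eqref{problem}. The
proof imports four results of Andersson and Carlsson \cite{AC}, adds three lemmas that
compare the tangent space step with an exact projection, and ends with an induction
involving three consecutive iterates. A version for two $C^2$ manifolds, with tangent
space steps on both, is treated in the same way in \cite{SN2}.

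Other analyses of inexact alternating projections are available. Lewis, Luke and Malick
\cite{LLM}, Drusvyatskiy and Lewis \cite{DL}, and Budzinskiy \cite{Bud} prove linear
convergence for nonconvex sets under conditions of transversality type. The closest
recent work is that of Chen, He and Huang \cite{CHH} and of Zheng and Chen \cite{ZC},
who show that the limit depends smoothly on the starting point. For $C^{2,\alpha}$
manifolds, estimates of the form considered here can be deduced from
\cite[Theorem 3.1]{ZC}, whose proof uses tubular coordinates and the convergence of the
derivatives of the iterates.

\subsection{The Contribution}

We prove the main theorem of \cite{SNJ} (Theorem \ref{thm:main}) with no convergence
result taken from the literature. All projections are expanded about one point of the
intersection, using the three fixed tangent spaces at the reference point $P$. A whole
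iteration then becomes a product of two fixed orthogonal projectors, up to a small
relative error, and both conclusions are read off from this formula. We do not compare
the inexact step with the exact one. Nor do we need continuity of the angle, tubular
neighborhoods, or uniqueness or continuity of nearest points. As a result the proof
works for general $C^1$ manifolds (Theorem \ref{thm:general}).

The argument of \cite{SNJ} treats the nonnegative matrices and the feasible set of
\eqref{problem} as smooth manifolds. We justify this at nontangential points by showing
that these points are entrywise positive. That fact also yields a direct proof of
Theorem \ref{thm:main} in a few lines. The proof of Theorem \ref{thm:general} does not
use it, and so covers the smooth setting for which the argument of \cite{SNJ} was
designed.

Two ideas are borrowed. Linearizing alternating projections into a product of tangent
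projectors is the method of Lewis and Malick \cite{LM}. Pairing a contraction toward
the intersection with a small drift along it, and then summing, is the scheme of
Andersson and Carlsson \cite{AC}, which is also followed in \cite{SNJ,SN2,CHH}.

Section \ref{sec:setting} fixes the notation and recalls the algorithm. Section
\ref{sec:conv} states and proves the convergence theorems, with three short lemmas
verified in the Appendix. Section \ref{sec:zero}, which the proofs do not need, examines
points with zero entries. Section \ref{sec:conclusion} concludes.

\section{Nonnegative Low Rank Matrix Approximation}\label{sec:setting}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and
norm, and $\Ball(P,s)$ for an open ball. For $r\ge1$ let
\[
\M_r=\{X\in\R^{m\times n}:\rank(X)=r\},\qquad
\M_n=\{X\in\R^{m\times n}:X_{ij}\ge0\text{ for all }i,j\},\qquad
\M_{rn}=\M_r\cap\M_n .
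\]

The tangent space $T_\cS(P)$ of a set $\cS$ at $P\in\cS$ is the span of the velocities
$\gamma'(0)$ of the $C^1$ curves $\gamma:(-1,1)\to\cS$ with $\gamma(0)=P$. The
orthogonal projector onto it is $P_{T_\cS(P)}$. The set $\cS$ is a \emph{$C^1$ manifold
near $P$} if, in a neighborhood of $P$, it coincides with a graph
\begin{equation}\label{graph}
\{P+H+g(H): H\in T_\cS(P)\text{ small}\},
\end{equation}
where $g$ is a $C^1$ map into $T_\cS(P)^\perp$ with $g(0)=0$ and $Dg(0)=0$. This is the
usual notion of an embedded submanifold. The tangent space at $P+H+g(H)$ is the graph of
$Dg(H)$, so
\begin{equation}\label{cont}
P_{T_\cS(X)}\to P_{T_\cS(P)}\qquad\text{as }X\to P\text{ in }\cS .
\end{equation}
The set $\M_r$ is a smooth manifold. If $X=U\Sigma V^T$ is a thin singular value
decomposition of $X\in\M_r$, then \cite{Van}
\begin{equation}\label{tangent}
P_{T_{\M_r}(X)}(Y)=Y-(I-UU^T)\,Y\,(I-VV^T).
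\end{equation}

We denote by $\pi_\cS(Z)$ a point of $\cS$ nearest to $Z$, chosen arbitrarily if there
are several. Every set considered below meets a small closed ball about $P$ in a closed
set, so nearest points exist for $Z$ near $P$. For every $B\in\cS$,
\begin{equation}\label{two}
\|Z-\pi_\cS(Z)\|\le\|Z-B\|,\qquad\text{and hence}\qquad
\|\pi_\cS(Z)-B\|\le2\|Z-B\| .
\end{equation}

\subsection{Projections Based on Tangent Spaces}

Let $\M_1,\M_2$ be two sets and let $\M=\M_1\cap\M_2$. Their nearest point maps are
written $\pi_1,\pi_2,\pi$.

\begin{algorithm}[h]
\caption{The TAP method of \cite{SNJ}}\label{alg}
Set $X_0=A$ and $X_1=\pi_1(A)$. For $k=1,2,\dots$, set
\[
Y_k=\pi_2(X_k),\qquad
X_{k+1}=\pi_1\bigl(X_k+P_{T_{\M_1}(X_k)}(Y_k-X_k)\bigr).
\]
\end{algorithm}

Problem \eqref{problem} is the case $\M_1=\M_r$, $\M_2=\M_n$. There $\pi_1$ truncates the
singular value decomposition and $\pi_2$ replaces negative entries by zero. Since
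$X_k\in T_{\M_r}(X_k)$ by \eqref{tangent}, the update equals
$\pi_1(P_{T_{\M_r}(X_k)}(Y_k))$, which is how it is written in \cite{SNJ}.

\section{The Convergence Analysis}\label{sec:conv}

Fix $P\in\M$. Let $T_1,T_2,T$ be the tangent spaces of $\M_1,\M_2,\M$ at $P$, and let
$\Pi_1,\Pi_2,\Pi$ be the orthogonal projectors onto them. Since $T\subseteq T_i$, we have
$\Pi\Pi_i=\Pi$. As in \cite{AC,SNJ}, the cosine of the angle at $P$ is
\begin{equation}\label{sigma}
\sigma(P)=\lim_{\xi\to0}\ \sup_{B_1\in F_1^\xi,\ B_2\in F_2^\xi}
\frac{\langle B_1-P,\,B_2-P\rangle}{\|B_1-P\|\,\|B_2-P\|},
\qquad
F_i^\xi=\{B\in\M_i: 0<\|B-P\|\le\xi,\ B-P\perp T\}.
\end{equation}
As is customary for angles between subspaces, an empty supremum is taken to be $0$. The
point $P$ is \emph{nontangential} if $0\le\sigma(P)<1$.

The first theorem is the main result of \cite{SNJ}.

\begin{theorem}\label{thm:main}
Let $\M_1=\M_r$ and $\M_2=\M_n$, and let $P\in\M_{rn}$ be nontangential. For every
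$\epsilon>0$ and $c\in(\sigma(P),1)$ there is $\xi>0$ with the following property. For
every $A\in\Ball(P,\xi)$, the iterates $X_k$ of Algorithm \ref{alg} converge to a point
$X_\infty\in\M_{rn}$, and
\begin{enumerate}[(i)]
\item $\|X_\infty-\pi(A)\|\le\epsilon\,\|A-\pi(A)\|$,
\item $\|X_\infty-X_k\|\le{\rm const}\cdot c^k\,\|A-\pi(A)\|$ for all $k\ge0$,
\end{enumerate}
where the constant does not depend on $A$ or $k$.
\end{theorem}

The second is the same statement for arbitrary manifolds.

\begin{theorem}\label{thm:general}
Let $\M_1$, $\M_2$ and $\M$ be $C^1$ manifolds near a nontangential point $P$. For every
$\epsilon>0$ and $c\in(\sigma(P),1)$ there is $\xi>0$ such that, for every
$A\in\Ball(P,\xi)$, the iterates of Algorithm \ref{alg} are defined, converge to a point
$X_\infty\in\M$, and satisfy
\[
\|X_\infty-\pi(A)\|\le\epsilon\,\|A-\pi(A)\|,\qquad
\|X_\infty-X_k\|\le3c^{2k-2}\,\|A-\pi(A)\|\quad(k\ge0).
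\]
\end{theorem}

By \eqref{two}, $\|X_\infty-Y_k\|\le2\|X_\infty-X_k\|$. So the rate $c$ per step also
holds for the interleaved sequence $A,X_1,Y_1,X_2,\dots$, which is the numbering used
inside the proof in \cite{SNJ}.

We need three lemmas, which are proved in the Appendix. The first is the only analytic
estimate. It is a variant of \cite[Proposition 4.3]{AC} in which the tangent space stays
at $P$ while the base point $B$ is free. For $C^2$ manifolds it also follows from the
derivative formula for $\pi_\cS$ in \cite{LM}.

\begin{lemma}\label{lem:expand}
Let $\cS$ be a $C^1$ manifold near $P$. As $(Z,B)\to(P,P)$ with $B\in\cS$,
\[
\pi_\cS(Z)-B=P_{T_\cS(P)}(Z-B)+o(\|Z-B\|).
\]
\end{lemma}

The second is the known passage \cite{AC} from \eqref{sigma} to the tangent spaces.

\begin{lemma}\label{lem:angle}
Under the hypotheses of Theorem \ref{thm:general},
$\|\Pi_1\Pi_2H\|\le\sigma(P)^2\|H\|$ for all $H\in T_1\cap T^\perp$.
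\end{lemma}

The third identifies the nontangential points of the matrix problem.

\begin{lemma}\label{lem:positive}
Let $\M_1=\M_r$, $\M_2=\M_n$ and $P\in\M_{rn}$. Then $\sigma(P)=0$ if all entries of $P$
are positive, and $\sigma(P)=1$ otherwise.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $Z$ near $P$ put
\[
X=\pi_1(Z),\qquad Y=\pi_2(X),\qquad W=X+P_{T_{\M_1}(X)}(Y-X),\qquad \Phi(Z)=\pi_1(W).
\]
Let $B=\pi(Z)$, $d(Z)=\|Z-B\|$ and $H=(\Pi_1-\Pi)(Z-B)$. Thus $H$ is the orthogonal
projection of $Z-B$ onto $T_1\cap T^\perp$, and $\|H\|\le d(Z)$. Write $\simeq$ for
equality up to $o(d(Z))$ as $Z\to P$.

The point $B$ tends to $P$ and lies on all three manifolds, so it can serve as the base
point in Lemma \ref{lem:expand} for each of them. For $\M$ the lemma gives
$\Pi(Z-B)\simeq\pi(Z)-B=0$. Then, in turn,
\begin{align*}
X-B&\simeq\Pi_1(Z-B)\simeq H,\\
Y-B&\simeq\Pi_2H,\\
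W-B&\simeq H+\Pi_1(\Pi_2H-H)=\Pi_1\Pi_2H,\\
\Phi(Z)-B&\simeq\Pi_1\Pi_2H,\\
\pi(\Phi(Z))-B&\simeq\Pi\Pi_1\Pi_2H=\Pi H=0.
\end{align*}
The third line uses \eqref{cont}, and the others use Lemma \ref{lem:expand}. Each line
places the new point within $O(d(Z))$ of $B$, so the next point is defined and the next
error is again $o(d(Z))$.

We may assume $\epsilon\le1$. Put $q=c^2>\sigma(P)^2$. By the last two lines and Lemma
\ref{lem:angle}, there is $s>0$ such that, for all $Z\in\Ball(P,s)$,
\begin{equation}\label{step}
d(\Phi(Z))\le\|\Phi(Z)-\pi(Z)\|\le q\,d(Z),\qquad
\|\pi(\Phi(Z))-\pi(Z)\|\le\epsilon(1-q)\,d(Z).
\end{equation}
Decrease $s$ so that $\M\cap\overline{\Ball(P,s)}$ is closed, and take $\xi=s/4$.

Let $A\in\Ball(P,\xi)$, and put $l=d(A)<\xi$, $Z_k=\Phi^k(A)$ and $B_k=\pi(Z_k)$. If
$Z_0,\dots,Z_{k-1}\in\Ball(P,s)$, then \eqref{step} gives
\begin{equation}\label{geom}
\|Z_k-B_k\|\le q^kl,\qquad \|B_{j+1}-B_j\|\le\epsilon(1-q)q^jl\quad(0\le j<k),
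\end{equation}
and therefore
\[
\|Z_k-P\|\le\|Z_k-B_k\|+\|B_k-B_0\|+\|B_0-A\|+\|A-P\|<3l+\xi<s .
\]
By induction, \eqref{geom} holds for all $k$. Hence the points $B_k\in\M\cap\Ball(P,s)$
converge to some $X_\infty\in\M$, and
\[
\|X_\infty-B_k\|\le\epsilon q^kl .
\]
The case $k=0$ is the first estimate of the theorem. Since $\pi_1$ fixes $\M_1$, we have
$X_{k+1}=\pi_1(Z_k)$ for all $k\ge0$. So \eqref{two} gives
\[
\|X_\infty-X_{k+1}\|\le\|X_\infty-B_k\|+2\|Z_k-B_k\|\le3q^kl .
\]
Together with $\|X_\infty-X_0\|\le2l$, this is the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:positive}, all entries of $P$ are positive. Near $P$, therefore, $\M_n$
coincides with $\R^{m\times n}$ and $\M_{rn}$ coincides with $\M_r$. Theorem
\ref{thm:general} applies and gives (i) and (ii) with ${\rm const}=3/c^2$.
\end{proof}

Once $P$ is known to be positive, one can also bypass Theorem \ref{thm:general}. Let
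$2\xi$ be smaller than every entry of $P$ and than its $r$-th singular value. For
$A\in\Ball(P,\xi)$, the $r$-th singular value of $A$ exceeds $\xi$ and all later ones are
below $\xi$, so $X_1$ is the unique matrix of rank $r$ nearest to $A$. By \eqref{two},
$\|X_1-P\|<2\xi$, so $X_1$ is positive. Hence $X_k=\pi(A)$ for all $k\ge1$, which gives
(i) and (ii).

\section{Points with Zero Entries}\label{sec:zero}

In this section $\M_1=\M_r$ and $\M_2=\M_n$. Let $J_m,J_n$ be the square matrices of ones
of orders $m,n$, and put
\begin{equation}\label{K}
K=J_mP+PJ_n .
\end{equation}
Then $K\in T_1$ by \eqref{tangent}, and $K_{ij}$ is the sum of column $j$ of $P$ plus the
sum of row $i$.

Following \cite[Theorem 1]{SN}, the paper \cite{SNJ} regards $\M_{rn}$ as a smooth
manifold. This is correct only near positive matrices. Indeed, the one-sided curve
$(I+tJ_m)P(I+tJ_n)$, $t\ge0$, lies in $\M_{rn}$ and has initial velocity $K$, while the
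proof of Lemma \ref{lem:positive} shows that $K\notin T$ when $P$ has a zero entry.
Theorem \ref{thm:main} thus covers every point at which the smoothness assumed in
\cite{SNJ} holds.

One might try to cover more points by declaring the tangent space of $\M_{rn}$ to be
$T_1$ everywhere. Then $F_1^\xi$ would be empty for small $\xi$, and every point would
count as nontangential. We show that the theorem would then be false. Linear convergence
usually persists, but (i) can fail.

\subsection{Linear Convergence}

The next result is of the transversal type studied in \cite{LLM,DL}. We give a direct
proof.

\begin{proposition}\label{prop:zero}
Suppose that $P\in\M_{rn}$ has no zero row, or has no zero column. Then there are
$c\in(0,1)$ and $\xi>0$ such that, for $A\in\Ball(P,\xi)$, the iterates converge to a
point $X_\infty\in\M_{rn}$ and satisfy (ii).
\end{proposition}

\begin{proof}
Here $\eta=\min_{i,j}K_{ij}/\|K\|$ is positive. Every $D\ge0$ satisfies
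$\|\Pi_1D\|\ge\langle D,K\rangle/\|K\|\ge\eta\|D\|$, and so
$\|D-\Pi_1D\|\le\sqrt{1-\eta^2}\,\|D\|$. Fix $c\in(\sqrt{1-\eta^2},1)$.

The matrix $D_k=Y_k-X_k$ is nonnegative, and its norm is the distance from $X_k$ to
$\M_n$. By \eqref{cont} and Lemma \ref{lem:expand} with $B=X_k$,
\begin{equation}\label{bstep}
X_{k+1}-X_k=\Pi_1D_k+o(\|D_k\|)\qquad\text{as }\|X_k-P\|\to0 .
\end{equation}
So there is $s>0$, smaller than the $r$-th singular value of $P$, such that
$X_k\in\Ball(P,s)$ implies
\[
\|D_{k+1}\|\le\|Y_k-X_{k+1}\|\le c\|D_k\|,\qquad \|X_{k+1}-X_k\|\le2\|D_k\| .
\]
Choose $\xi$ with $2\xi+4\xi/(1-c)<s$, and let $l=\|A-\pi(A)\|<\xi$. By \eqref{two},
$\|X_1-A\|\le l$, $\|D_1\|\le\|X_1-\pi(A)\|\le2l$ and $\|X_1-P\|<2\xi$. By induction the
iterates stay in $\Ball(P,s)$ and $\|X_{k+1}-X_k\|\le4c^{k-1}l$. Summing gives convergence
and (ii). The limit has rank $r$ by the choice of $s$, and it is nonnegative because
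$D_k\to0$.
\end{proof}

\subsection{An Example}

Let $r=2$, let $E_{ij}$ denote the matrix units, and for small $t>0$ put
\[
P=\begin{pmatrix}0&0&1&1\\1&1&1&2\\1&1&2&3\end{pmatrix},\qquad
N=\begin{pmatrix}1\\1\\-1\end{pmatrix}\begin{pmatrix}1&0&1&-1\end{pmatrix},\qquad
A=P+t(N-E_{11}).
\]
Then $A\ge0$ and $\|A-\pi(A)\|\le\|A-P\|=\sqrt8\,t$. The two factors of $N$ are a left and
a right null vector of $P$, so $N\perp T_1$.

We first locate $\pi(A)$. Put $R=\pi(A)-P$, so that $R_{11}\ge0$. Squaring
$\|A-\pi(A)\|\le\|A-P\|$ and using \eqref{graph} for $\M_r$ gives
\[
\|R\|^2\le2t\langle N-E_{11},R\rangle\le2t\langle N,R\rangle=t\cdot o(\|R\|).
\]
Hence $\pi(A)=P+o(t)$.

Next we follow the iterates. The row space of $P$ has the orthogonal basis $(0,0,1,1)$,
$(2,2,-1,1)$. So \eqref{tangent} gives
$\langle E_{1i},\Pi_1E_{1j}\rangle=\delta_{ij}-\frac13(\delta_{ij}-\frac25)$ for
$i,j\in\{1,2\}$. These are the entries of
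\[
G=\frac1{15}\begin{pmatrix}12&2\\2&12\end{pmatrix}.
\]
Lemma \ref{lem:expand} gives $X_1=P-t\,\Pi_1E_{11}+o(t)$, and only the entries $(1,1)$ and
$(1,2)$ of a matrix near $P$ can be negative. By \eqref{bstep} and induction on $k$, we
have $X_k=P+O(t)$, the limits
$h_k=\lim_{t\downarrow0}t^{-1}((X_k)_{11},(X_k)_{12})^T$ exist, and
\[
h_1=-\tfrac1{15}(12,2)^T,\qquad h_{k+1}=h_k+G\max(-h_k,0),
\]
with the maximum taken entrywise. Thus $h_2=\frac1{225}(-32,18)^T$. Since $G\ge0$, the
second entry of $h_k$ is at least $2/25$ for all $k\ge2$.

By Proposition \ref{prop:zero}, we can fix $k\ge2$ such that $\|X_\infty-X_k\|\le t/25$
for all small $t$. Then
\[
\|X_\infty-\pi(A)\|\ge(X_\infty)_{12}-\pi(A)_{12}\ge\frac t{25}-o(t)
>\frac1{75}\|A-\pi(A)\|
\]
for all small $t$. So (i) fails for $\epsilon=1/75$ in every neighborhood of $P$. No
definition of the angle that makes this point nontangential is compatible with Theorem
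\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The linear convergence of the TAP method and the near optimality of its limit both follow
from one first order expansion of the nearest point map, and $C^1$ smoothness is enough.
For nonnegative low rank approximation, the nontangential points are the positive matrices
of rank $r$. At a point with zero entries the method still converges linearly unless the
point has both a zero row and a zero column, a case we have not treated, but its limit need
not be nearly optimal. We leave open which points with zero entries satisfy estimate (i).

\appendices
\section{Proofs of Lemmas \ref{lem:expand}, \ref{lem:angle} and \ref{lem:positive}}

\subsection{Proof of Lemma \ref{lem:expand}}
\begin{proof}
Put $C=\pi_\cS(Z)$ and $\Pi_\cS=P_{T_\cS(P)}$. By \eqref{two}, $\|C-B\|$ and $\|Z-C\|$ are
at most $2\|Z-B\|$. In particular $C\to P$. Now
\[
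C-B-\Pi_\cS(Z-B)=(I-\Pi_\cS)(C-B)-\Pi_\cS(Z-C).
\]
By \eqref{graph}, the first term on the right is $g(\Pi_\cS(C-P))-g(\Pi_\cS(B-P))$. It is
$o(\|C-B\|)$ by the mean value inequality, because $Dg$ is continuous and $Dg(0)=0$. Since
$C$ is a nearest point, $Z-C\perp T_\cS(C)$. Hence
$\Pi_\cS(Z-C)=(\Pi_\cS-P_{T_\cS(C)})(Z-C)$, which is $o(\|Z-C\|)$ by \eqref{cont}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:angle}}
\begin{proof}
Let $g_i$ be the map in \eqref{graph} for $\M_i$. Its values lie in
$T_i^\perp\subseteq T^\perp$. So for nonzero $H_i\in T_i\cap T^\perp$, the point
$P+tH_i+g_i(tH_i)=P+tH_i+o(t)$ belongs to $F_i^\xi$ for small $t>0$. Letting $t\to0$ in
\eqref{sigma} gives
\[
\langle H_1,H_2\rangle\le\sigma(P)\|H_1\|\|H_2\|\qquad\text{for all }H_i\in T_i\cap T^\perp .
\]
Since $\Pi\Pi_i=\Pi$, each $\Pi_i$ maps $T^\perp$ into $T_i\cap T^\perp$. The pair
$(H,\Pi_2H)$ gives $\|\Pi_2H\|\le\sigma(P)\|H\|$, and the pair $(\Pi_1\Pi_2H,\Pi_2H)$ gives
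$\|\Pi_1\Pi_2H\|\le\sigma(P)\|\Pi_2H\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:positive}}
\begin{proof}
Let $g$ be the map in \eqref{graph} for $\M_r$. If $P$ is positive, then $T=T_1$. By
\eqref{graph}, $F_1^\xi$ is empty for small $\xi$, so $\sigma(P)=0$.

Now suppose that $\Omega=\{(i,j):P_{ij}=0\}$ is not empty. Along a curve in $\M_{rn}$
through $P$, each entry indexed by $\Omega$ has a minimum at $P$. So every matrix in $T$
vanishes on $\Omega$. The nonnegative matrix $K=J_mP+PJ_n\in T_1$ of \eqref{K} does not
vanish on all of $\Omega$. Otherwise each zero of $P$ would lie in a zero row and a zero
column; one row would be zero, hence every column, contrary to $r\ge1$.

The matrix $H=K-\Pi K\in T_1\cap T^\perp$ agrees with $K$ on $\Omega$. It is therefore
nonzero, and nonnegative on $\Omega$. For small $t>0$ it follows that
\[
P+tH+g(tH)\in F_1^\xi,\qquad P+tH\in F_2^\xi .
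\]
The quotient in \eqref{sigma} for these two points tends to $1$ as $t\to0$, so
$\sigma(P)=1$.
\end{proof}

\end{document}
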